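# PERFORMING WORK QUICKLY WITH A LINEAR NUMBER OF MESSAGES IN THE PRESENCE OF CRASHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synchronous message-passing system of $t$ crash-prone processes has to carry out $n$ independent, idempotent units of work. Dwork, Halpern, and Waarts gave work-optimal protocols that economize either on messages or on time, and asked whether one protocol can do both. For each fixed $\varepsilon>0$ we give a deterministic protocol that tolerates any unknown number $f<t$ of crashes, performs $O(n+t)$ work, sends $O(t)$ messages, and ends within $O\big(n/(t-f)+\min\{f+1,t^{\varepsilon}\}\big)$ rounds. When $n\ge t^{1+\varepsilon}$, all three bounds are optimal up to constant factors, and the time bound is optimal for every $f$. The main step is a deterministic gossip protocol that uses $O(t)$ messages and $O(t^\varepsilon)$ rounds under any number of crashes. Messages may be long, a process may send many in one round, and the constants depend on $\varepsilon$. The protocols use combinatorial objects whose existence is proved probabilistically.

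**Key words.** fault-tolerance, work, Do-All, gossip, message complexity, grates

## 1. Introduction

Dividing a large job among many machines is supposed to make it finish sooner. If machines can crash, the survivors must find out which parts remain, and finding out can cost more than the job itself. We show that a constant number of messages per machine, on average, is enough to retain essentially all of the available parallelism.

We use the model of Dwork, Halpern, and Waarts [9]. There are $t$ synchronous processes, which start together, and $n$ commonly known units of work, each of which may safely be repeated. In a round, a process can compute locally, perform one unit, and send messages of any length to any processes. If it crashes during a round, an arbitrary subset of its messages for that round is delivered. Messages sent to crashed processes are counted. All units must be performed provided that some process survives. A process has *retired* once it has crashed or halted, and is *live* until then. The number $f$ of crashes is not known in advance.

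Our result, Theorem 4.1, is compared with the protocols of [9] below. All four perform $O(n+t)$ work.

| Protocol | Messages | Rounds |
|---|---|---|
| $\mathcal B$ of [9] | $O(t\sqrt t)$ | $O(n+t)$ |
| $\mathcal C$ of [9] | $O(t\log t)$ | exponential in $n+t$ |
| $\mathcal D$ of [9] | $O((f+1)t^2)$ | $O((f+1)(n/t+1))$, if no phase loses over half its processes |
| This paper, for fixed $\varepsilon>0$ | $O(t)$ | $O\big(n/(t-f)+\min\{f+1,t^\varepsilon\}\big)$ |

Thus one protocol matches or improves each of the three in work, messages, and time. For example, if $n=t$ and half of the processes crash, it takes $O(t^\varepsilon)$ rounds, while the other time bounds are at least linear.

There is little room for further improvement. Worst-case work is at least $n+t-1$ [9]. If $f$ processes crash at the start, $n/(t-f)$ rounds are needed. Finally, a process that receives no message might be the only survivor, so it must perform every unit. A failure-free execution with fewer than $t/2$ messages therefore performs more than $nt/2$ work, which is not $O(n+t)$ when $n$ and $t$ both grow.

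The difficulty is that agreement takes a number of rounds linear in the number of crashes [10]. A faster protocol cannot have the processes agree on who is alive, who is in charge, or what remains to be done. We rely on the weaker primitive of *gossip*, in which every survivor learns the input of every survivor.

Section 2 turns any gossip protocol into a protocol for performing work. Section 3 goes in the other direction: it uses that work protocol, on a small fraction of the processes, to build a cheaper gossip protocol. Alternating the two constructions brings the cost of gossip down to $O(t)$ messages. Section 4 adds a short preamble for executions with few crashes.

### 1.1. Related Work

The problem of [9] is now called *Do-All*. Much of the later work uses a stricter measure that also charges for idle steps, and we claim no improvement in that measure. De Prisco, Mayer, and Yung [8] use $O((f+1)t)$ messages, and Galil, Mayer, and Yung [12] use $O(ft^\varepsilon+t\min\{f+1,\log t\})$. The latter paper also solves agreement with linearly many messages, in superlinear time. Counting steps and messages together, Chlebus et al. [4] obtain $O(n+t^{1.77})$, and Georgiou, Kowalski, and Shvartsman [13] obtain $O(n+t^{1+\varepsilon})$. Fischer and Gelles [11] achieve $O(\lceil n/t\rceil\log t)$ rounds with short messages when a constant fraction of the processes survives, using all-to-all communication.

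For gossip, Chlebus and Kowalski [5] achieve polylogarithmic time with $t\,\mathrm{polylog}\,t$ messages. Chlebus, Kowalski, and Olkowski [7] do so with $O(t)$ messages when there are $O(t/\log^2t)$ crashes. We know of no earlier deterministic gossip protocol that has linear message complexity and sublinear time under arbitrarily many crashes.

Several ingredients are borrowed.

- Treating the polling of processes as work is the idea behind Protocol $\mathcal C$ of [9].
- Alternating gossip with work scheduled by fixed permutations follows [13]; see also [1, 4, 11].
- Our renaming step adapts the expander method of [6].
- Grates were defined by Valiant [17] and built with linear size by Schnitger [16]. Klawe [15] studied grates of small depth.
- We use majority quorums as in [2] and committees as in [3]. The preamble uses rotating coordinators in the manner of [8, 12].

Apart from the Chernoff bound, Schnitger's theorem is the only outside result that our proofs need.

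## 2. A Work-Optimal Protocol Built on Gossip

In a *gossip protocol*, each process starts with a rumor. After a fixed number of rounds, each process that has not crashed must know the rumors of all such processes, and every rumor it has learned must be genuine. Any number of processes may crash, and those that do not take part count as crashed from the start. For positive integers $c,T$, we say that *$(c,T)$-gossip is available up to size $N$* if, for each $N'\le N$, some gossip protocol for $N'$ processes takes $T$ rounds and always sends at most $cN'$ messages.

Processes will often hold distinct *names* from a small range. A *directory* is a correct list of pairs (name, holder) that includes every name with a live holder. Different directories may differ on crashed holders. Processes that have directories can run any protocol on the range of names. A message to an unlisted name is dropped, since that name has in effect crashed.

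Logarithms are to base 2, and all constants in this section are absolute.

### 2.1. Three Combinatorial Tools

**Lemma 2.1.** *Let $X,Y$ be nonempty finite sets and $0<a,b\le1$. Each element of $X$ can be given at most $d=\lceil(1+|Y|/|X|)/(ab)\rceil$ neighbors in $Y$ so that, for each $Y'\subseteq Y$ with $|Y'|\ge a|Y|$, fewer than $b|X|$ elements have no neighbor in $Y'$.*

*Proof.* Choose the neighbors independently at random. The probability of failure is at most $2^{|X|+|Y|}e^{-abd|X|}<1$. ∎

**Lemma 2.2.** *For $1\le k\le N$ there is a renaming protocol for $N$ processes that takes $O(\log 2k)$ rounds. If at most $k$ processes take part, they send $O(\sqrt{kN})$ messages, and the survivors obtain distinct names from a range of size $O(\sqrt{kN})$.*

*Proof.* For an integer $1\le u\le k$, let $b=\lceil2^{-10}\sqrt{N/u}\rceil$. We claim that there are 16 partitions of the processes, each into $\lceil N/b\rceil$ classes of size at most $b$, with the following property. In any set $X$ of $u$ processes, at most $u/4$ members share a class with another member in all 16 partitions.

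This is trivial if $b=1$. Otherwise choose the partitions at random, and place the members of $X$ one at a time. Each joins the class of an earlier member with probability at most
$$u(b-1)/(N-u)\le\rho:=2^{-9}\sqrt{u/N}.$$
If $X$ violates the claim, this happens at least $u/8$ times in every partition. That event has probability at most $(2^u\rho^{u/8})^{16}=(u/4N)^u$. There are at most $(eN/u)^u$ sets $X$, so the claim follows. It then holds for smaller sets too.

The protocol has one round for each positive term $u$ of $\lfloor k\rfloor,\lfloor k/4\rfloor,\lfloor k/16\rfloor,\dots$. Each unnamed participant writes to its classmates in all 16 partitions. If in some partition it hears from no classmate, it takes the name (round, partition, class). Two classmates that complete the round hear from each other, so names are distinct. By the claim, at most $u$ unnamed live participants enter the round for $u$, and none remains after the last round. That round uses $O(\sqrt{uN})$ messages and names, and these quantities sum geometrically. ∎

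**Lemma 2.3.** *Let $Z$ be a set of $z$ units, let $0<x\le z$, let $M$ be a positive integer, and put $y=\lceil5+8x\log(ez/x)/M\rceil$. There are $M$ orderings of $Z$ with the following property. For every $R\subseteq Z$ with $|R|\le x$, and every choice of at least $M/4$ orderings, all but at most $x/2$ elements of $R$ are among the first $y$ elements of $R$ in some chosen ordering.*

*Proof.* We may assume $x\ge1$. Take random orderings. For a fixed $R'\subseteq R$ with $|R'|>x/2$, the first $y$ elements of $R$ in one ordering avoid $R'$ with probability at most $2^{-y}$. Summing over $R$, $R'$, and the chosen orderings gives at most $(ez/x)^x2^x2^M2^{-yM/4}<1$. ∎

### 2.2. Description of the Algorithm

Protocol $\mathcal E$ performs $n$ units on $N$ processes, any subset of which may take part. It has an integer parameter $L\ge12$ and uses $(c,T)$-gossip up to size $C_0N$, for a constant $C_0$.

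Performing a unit may produce a result. A process *misses* a unit if it knows no result for it. Every rumor includes the identity of its owner and all the results that the owner knows. All steps have fixed lengths.

**Stages.** There are stages $j=0,\dots,\lfloor\log N\rfloor$. In stage $j$ we write $k=N/2^j$ and $\lambda=j+1$. We will see that at most $k$ processes are live when the stage starts.

In stage 0, names are identities. Each later stage starts by running Lemma 2.2 with parameter $k$ and publishing the new names by a gossip on the previous names. A *global gossip* is a gossip on the current names, and costs $O(c\sqrt{kN})$ messages.

The stage divides the units into at most $\lambda^2$ consecutive *chunks*, each of size at most $\lceil n/\lambda^2\rceil$. It makes 8000 *attempts* on each chunk, taking the chunks in order. It ends with a global gossip, after which every process that missed no unit before that gossip halts.

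**The tree.** An attempt repeatedly halves the number of missing units. A global gossip after each halving would be too expensive, so the later halvings are delegated to ever smaller committees.

Take a complete 16-ary tree of depth $I=\lfloor(\log k)/L\rfloor$. It has at most $2k^{4/L}$ nodes. Let $M$ be the least multiple of $4^I$ that is at least $10^5k\lambda$. A node $v$ of depth $i$ has $M_v=M/4^i$ *slots*, and we call $M_v$ its *weight*. Note that $M=O(k\lambda)=O(N)$.

Each slot has a *succession order* on the $N$ processes, fixed in Lemma 2.4. By Lemma 2.1, we give each slot of a non-root node at most 160 neighbors among the slots of the parent, so that any quarter of the parent's slots is adjacent to at least $7/8$ of the child's slots.

**An attempt** on a chunk $Z$ of $z$ units has five steps.

1. Run a global gossip. A process that hears from at most $k/2$ processes, counting itself, is *idle*: in this attempt it takes part only in global gossips. Every other process claims each slot whose succession order puts it first among the processes it heard from. It is the *host* of these slots.
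2. Publish the claims by a global gossip.
3. Execute Visit(root).
4. Run a global gossip.
5. Each non-idle process that misses at most $z/k$ units of $Z$ performs them.

Processes that complete step 1 hear from one another, so no slot is claimed twice. Step 2 provides directories for the slots.

**Visit($v$)**, for a node $v$ of depth $i$, has four parts.

- (a) If $v$ is the root, its claimed slots wake up. Otherwise let $v$ be the $m$th child of $u$, where $1\le m\le16$. An awake slot of $u$ *fires* if its count is at least $(1/4+m/40)M_u$ and its host misses at most $z/2^{iL}$ units of $Z$. A slot that fires sends its host's results to its adjacent slots in $v$, and these wake up.
- (b) The awake slots of $v$ gossip, as a system of size $M_v$. The *count* of a slot is the number of rumors it learns here, including its own.
- (c) For $h=iL,\dots,iL+L-1$, do the following. Give the slots of $v$ the orderings of Lemma 2.3, for $x=z/2^h$ and $M_v$ orderings. Each awake slot performs the first $y$ units in its ordering that its host misses, or all of them if there are fewer. The awake slots then gossip again.
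- (d) Visit the children of $v$ in order.

Let $H=C_1\lambda$, for a sufficiently large integer constant $C_1$. A process *withdraws* from step 3 as soon as $H$ of its slots have woken up or its slots have sent $cLH$ messages. It does so in the middle of a round if necessary. Its slots then behave as crashed, and the process itself resumes at step 4. Each work step in (c) can therefore be allotted $Hy$ rounds.

### 2.3. Analysis and Proof of Correctness

**Lemma 2.4.** *The succession orders can be chosen as follows. Let $S\subseteq U$ be sets of processes with $1\le|U|\le k$ and $|S|\ge(1-1/4000)|U|$. Let $V$ be a set of nodes that contains the root and has total weight $w$. Then for at most $w/2000$ of the slots in $V$, the first process of $U$ in the succession order lies outside $S$.*

*Proof.* Choose the orders independently at random. By the Chernoff bound, a given triple $(U,S,V)$ fails with probability at most $e^{-w/12000}\le e^{-8k\lambda}$. There are at most $(eN/k)^k2^k2^{2k}\le e^{4k\lambda}$ triples. ∎

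**Lemma 2.5.** *An attempt that starts with at most $k$ live processes performs $O(z+Lk\lambda)$ work, sends $O(c\sqrt{kN}+cLk\lambda)$ messages, and lasts $O(z/k+L(T+\lambda)k^{4/L})$ rounds.*

*Proof.* The message bound follows from the withdrawal rule.

In work step $h$ of a node $v$ of depth $i$, we have $y=O(1+z(h+1)2^{-h}/M_v)$. Each process works for at most $H$ slots, so the first term of $y$ contributes $O(LkH)$ work in all. There are $16^i$ nodes of depth $i$, and $64^i\le2^{h/2}$ because $h\ge12i$. The second term thus contributes $\sum_hO(z(h+1)2^{-h/2})=O(z)$. Step 5 adds at most $z$.

The work steps with index $h$ together last $16^iHy=O(16^i\lambda+(z/k)(h+1)2^{-h/2})$ rounds. Summing over $h$, and adding the gossips and step 5, gives the time bound. ∎

A node can be woken only partly, and so incur cost without making progress. The different thresholds in part (a) keep this from spreading through the tree.

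**Lemma 2.6.** *Let $U$ be the set of processes live at the start of an attempt on $Z$. Suppose that $|U|\le k$, that at most $|U|/8000$ processes crash during the attempt, and that more than $k/2$ are live at its end. Then at its end no live process misses a unit of $Z$.*

*Proof.* Let $r$ be the first round by whose end more than $|U|/8000$ processes have withdrawn, with $r=\infty$ if there is none. Let $S$ consist of the processes of $U$ that neither crash during the attempt nor withdraw before round $r$. Lemma 2.4 applies to $U$ and $S$. Call a slot *sound* if the first process of $U$ in its succession order is in $S$. That process is not idle, and it claims the slot.

Let $V$ consist of the root and all nodes for which some slot fires by the end of round $r$. Call $v\in V$ *regular* if its visit ends before round $r$ and at most $M_v/100$ of its slots are unsound. For a regular node, let $\sigma_v$ be the number of its sound awake slots. Call a regular node *full* if $\sigma_v\ge3M_v/4$.

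*Progress.* Let $v$ be a regular node of depth $i$ with $\sigma_v\ge M_v/4$. We claim that, before work step $h$, all the units of $Z$ missed by hosts of its sound awake slots lie in one set $R$ of size at most $z/2^h$.

For $h=iL$, take the set missed by any one of these hosts before gossip (b). For the inductive step, observe that after working, each such host knows the first $y$ elements of $R$ in its slot's ordering. By Lemma 2.3, the next gossip leaves a common set of size at most $z/2^{h+1}$.

After part (c), these hosts therefore miss at most $z/2^{(i+1)L}$ units of $Z$. At a leaf this is at most $z/k$. So if some leaf is full, steps 4 and 5 finish the chunk. Assume, for a contradiction, that no leaf is full.

*Children of regular nodes.* Every count in a regular node $v$ lies in $[\sigma_v,\sigma_v+M_v/100]$. There are three cases for a child of $v$.

- Its threshold is at most $\sigma_v$. Then all the sound awake slots of $v$ fire, so the child is in $V$. If it is regular it is full, since $7/8-1/100>3/4$.
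- Its threshold exceeds $\sigma_v+M_v/100$. Then it is not in $V$.
- Its threshold lies in between. Thresholds are $M_v/40$ apart, so there is at most one such child.

Hence a regular node has at most one child that is regular but not full. Also, all 16 children of a full node are in $V$, because the largest threshold is $0.65M_v$.

*Counting weight.* Let $w$ be the weight of $V$. Split it as $w_1+w_2+w_3$, for the irregular nodes, the full nodes, and the rest. The children of a node together have four times its weight, so $w_2\le w/4$. A regular root is full, so each node counted in $w_3$ has a parent in $V$. Separating irregular from regular parents gives $w_3\le4w_1+w/4$. It follows that
$$w\le10w_1.$$

By Lemma 2.4, the nodes of $V$ with more than one percent of their slots unsound weigh at most $w/20$. If $r=\infty$, there are no other irregular nodes, and we get $w\le w/2$, which is absurd. So $r$ is finite. The nodes whose visits include round $r$ lie on one path and weigh at most $4M/3$. Thus $w\le w/2+40M/3$, and $w<27M$.

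By the end of round $r$, at most $w$ slots have woken up, and slots have sent at most $(160+c(L+1))w$ messages. So $O(M/H)=O(k/C_1)$ processes have withdrawn. For large $C_1$ this is less than $k/16000<|U|/8000$, contrary to the definition of $r$. ∎

**Theorem 2.7.** *Suppose that $L\ge12$ and that $(c,T)$-gossip is available up to size $C_0N$. In every execution of Protocol $\mathcal E$,*

- *(a) $O(n+LN)$ units of work are performed;*
- *(b) $O(cLN)$ messages are sent;*
- *(c) if $s\ge1$ participants do not crash, then they halt knowing a result for every unit, and all participants retire within $O(n/s+LTN^{4/L}\log^42N)$ rounds.*

*Proof.* Consider a stage that starts with at most $k$ live processes. Suppose that more than $k/2$ are live after the attempts on some chunk. Since $(1-1/8000)^{8000}<1/2$, one of these attempts satisfies Lemma 2.6, and all live processes know the chunk.

So either all survivors halt at the end of the stage, or at most $k/2$ processes enter the next stage. This proves by induction that each stage starts with at most $k$ live processes. In the last stage $k<2$, so any survivor halts.

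(a) Consider the prefix of the units covered by chunks completed in this way. All live processes know this prefix, so no work is done on a chunk inside it. Once at most $k/2$ processes are live, they are idle in all later attempts of the stage. Hence, with at most two exceptions per stage, each chunk on which work is done extends the prefix by its whole size. By Lemma 2.5, the work is
$$O\Big(n+\sum_j\lceil n/(j+1)^2\rceil+\sum_jL(j+1)^3N/2^j\Big)=O(n+LN).$$

(b) By Lemmas 2.2 and 2.5, stage $j$ sends $O(cLN(j+1)^32^{-j/2})$ messages. These bounds sum to $O(cLN)$.

(c) Stage $j$ lasts $O(2^jn/N+LTN^{4/L}(j+1)^3)$ rounds. Let $j^*$ be the first stage at whose end some process halts. Then $N/2^{j^*}\ge s$. That process gave all results to all live processes in the final gossip of the stage, so everyone retires by the end of stage $j^*+1$. Summing the lengths of these stages gives the bound. ∎

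We will apply the theorem to a special kind of work. To *call* a process is to send it a message and record its answer or its silence. To *scan* a set $Y$ is to run Protocol $\mathcal E$ with one unit for each process of $Y$, namely a call to that process. Calls and answers do not count toward the withdrawal limit. A process can make any number of calls in two rounds, so each work step now takes two rounds.

**Corollary 2.8.** *Under the hypotheses of Theorem 2.7, processes with directories for a range of $N$ names can scan $Y$ using $O(|Y|+cLN)$ messages and a fixed number $O(LTN^{4/L}\log^42N)$ of rounds. Each survivor learns, for every process in $Y$, the outcome of a call made to it during the scan.*

## 3. A Gossip Protocol with $O(t)$ Messages

Protocol $\mathcal F$ solves gossip for $N$ processes, using a more expensive gossip protocol inside its scans. Its parameters are $0<\delta<1$ and an integer $L\ge12$. We put $\theta=\delta^{2/3}$. We also fix $0<\alpha\le1/12$, on which constants may now depend. By adding nonparticipants, we may assume that $N\ge2$ is a power of two.

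We need the following theorem on linear-size grates.

**Theorem (Schnitger [16]).** *There are constants $a_1,a_2,a_3>0$ such that, for every $b$, some acyclic directed graph with $b$ inputs, $b$ outputs, and at most $a_3b$ vertices and edges has the following property. After any set of at most $a_2b$ vertices is deleted, at least $a_1b^2$ input–output pairs are still joined by directed paths.*

**Lemma 3.1.** *There is a constant $\gamma>0$ such that, for every $N$, there is an acyclic directed graph of size $O(N)$ and depth $O(N^\alpha)$ with the following properties. Its inputs and its outputs are both indexed by a set $X$ with $|X|\ge N$. After any set of at most $\gamma N$ vertices is deleted, all but at most $|X|^2/100$ input–output pairs are still joined.*

*Proof.* Let $g=\lceil1/\alpha\rceil$, $b=\lceil N^{1/g}\rceil$, and $\eta=1/(500g)$. Form a *gadget* from Schnitger's graph by adding $b$ new inputs and $b$ new outputs. Join them to the old inputs and old outputs, respectively, using Lemma 2.1 with parameters $a_1/2$ and $\eta$.

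Suppose at most $a_2b$ old vertices are deleted. Then at least $a_1b/2$ old inputs each reach at least $a_1b/2$ old outputs. All but $\eta b$ new inputs are adjacent to such an old input, and so reach all but $\eta b$ new outputs. At most a fraction $2\eta$ of the new pairs is disconnected.

Now let $X=\{1,\dots,b\}^g$, and take copies $X_0,\dots,X_g$ of $X$. Between $X_{\nu-1}$ and $X_\nu$, place a gadget on each line parallel to coordinate $\nu$. The size and depth are as claimed.

Route a random pair by changing its coordinates in order. Each leg is a uniformly random pair on a uniformly random line. The leg has a deleted endpoint with probability at most $2\gamma$. Its gadget has lost more than $a_2b$ old vertices with probability at most $\gamma/a_2$. The route therefore fails with probability at most $g(2\gamma+\gamma/a_2+2\eta)$, which is at most $1/100$ for small $\gamma$. ∎

### 3.1. Description of the Algorithm

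**Phase 1.** Connect two copies of the graph of Lemma 3.1 in series, identifying the outputs of the first with the inputs of the second. Call these the *middle* vertices.

Use Lemma 2.1 to give each vertex at most $d=O(1/\delta)$ processes as *hosts*. Here input $x$ of the first copy and output $x$ of the second count as one element, so they have the same hosts. Choose the parameters so that, for every set of at least $\delta N$ processes, at most $\gamma N$ vertices have no host in the set.

Each participant places its rumor at every input that it hosts. The first copy is evaluated in order of depth: each host of a vertex sends the rumors it holds for that vertex to all hosts of its successors.

Next, the hosts of each middle vertex exchange and merge their sets for $d$ rounds. If any of them survives, one of these rounds has no crash among them. All the surviving hosts therefore end with the same set, which is the *report* of that vertex. The reports, labeled by their vertices, are then forwarded through the second copy in the same way.

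A process is *satisfied* if it receives reports containing its own rumor from more than half of the middle vertices. The unsatisfied participants that survive Phase 1 are the *stragglers*, and we denote their set by $P$. All participants continue to answer calls.

**Rosters.** The stragglers will finish the job by scanning, but first they need directories. Let $W$ be a set of at most $3\ell$ processes. There are two kinds of *roster of order $\ell$ for $W$*.

- The *plain* roster names processes by their positions in $W$. It is permitted only if $|P\cap W|>\theta\ell$.
- A *compact* roster is a directory for one run of Lemma 2.2, with parameters $\theta\ell$ and $3\ell$, in which every live straggler of $W$ obtained a name.

Stragglers of $W$ belong to the same *team* if they hold the plain roster, or if they hold compact rosters from the same run. A team can scan. Its range of names has size $O(\ell)$ if it is plain and $O(\sqrt\theta\,\ell)$ if it is compact.

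The procedure **Enroll($W,\ell$)** creates rosters. It is performed by a bounded number of existing teams, which need not lie in $W$. The teams act concurrently, and each runs its own scans.

1. Scan $W$, asking each process whether it is a straggler. A performer that records more than $\theta\ell$ positive answers adopts the plain roster for $W$ and sits out steps 2 and 3.
2. Scan $W$, ordering its stragglers to rename. All stragglers that received an order then take part in one common run of Lemma 2.2.
3. Scan $W$ for the new names, obtaining a compact roster.
4. Scan $W$, with each call delivering the caller's roster for $W$.

**Phase 2.** Choose powers of two $1=B_0<B_1<\dots<B_{L'}=N$, with $L'\le L$ and consecutive ratios at most $2N^{1/L}$. For each $i$, divide the processes into consecutive *blocks* of size $B_i$. Each straggler starts with the plain roster for its singleton block.

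The phase has $L'$ *tiers*. In each tier, the blocks of one size are merged into their *parents*, the blocks of the next size. All parents are treated in parallel. We describe the merging of $D=2^J$ blocks of size $B$, numbered $0,\dots,D-1$.

A *session* is a pair $(j,\tau)$, with *level* $0\le j\le J$ and *date* $\tau$, where $\tau$ is a multiple of $2^j$ and $0<\tau<4D$. Its *weight* is $2^j$ and its *window* is $[\tau-3\cdot2^j,\tau)$. Let $W(j,\tau)$ be the union of the blocks whose numbers lie in the window. Sessions are held one at a time, by increasing date and, for equal dates, by decreasing level. There are at most $8D$ of them.

Each straggler holds one *ticket*, which consists of a session and a roster. It attends a session if it holds a ticket for it when the session begins, and it uses that roster throughout the session. A straggler in block $b$ starts with a ticket for $(0,b+1)$ and its roster for the block.

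To *offer* $(j,\tau)$ is to run Enroll$(W(j,\tau),2^jB)$, delivering each roster as a ticket for $(j,\tau)$. Nothing is done if $W(j,\tau)$ is empty, which includes the case $\tau\ge4D$. A straggler replaces its ticket by an offered one exactly when the new level is higher.

The attendees of a session $(j,\tau)$ with $j<J$ do two things, in this order.

- (i) If $j\ge1$, they offer $(j-1,\ \tau+2^{j-1})$.
- (ii) They offer $(j+1,\tau')$, where $\tau'$ is whichever of $\tau+2\cdot2^j$ and $\tau+3\cdot2^j$ is a multiple of $2^{j+1}$.

The attendees of a session of level $J$ run Enroll on the parent, with order $DB$. Each straggler keeps one of the resulting rosters for the next tier.

The purpose of step (i) is to control the cost. An interrupted offer may reach just one straggler, and the resulting session can still be expensive. Step (i) ensures that, before a session causes a larger one, it cancels a comparable weight of smaller ones.

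**Phase 3.** Each team of stragglers scans all $N$ processes to collect their rumors. It then scans them again, with each call delivering all the rumors that the caller has collected.

### 3.2. Analysis and Proof of Correctness

**Lemma 3.2.** *Any two satisfied processes know each other's rumors, and $|P|<\delta N$.*

*Proof.* The majorities of two satisfied processes share a middle vertex. Both have received its unique report, which contains both rumors.

Suppose $|P|\ge\delta N$. Delete the vertices with no host in $P$, of which there are at most $\gamma N$. Processes in $P$ survive Phase 1, so information travels along every remaining path.

By Lemma 3.1, at most $4|X|/100$ inputs reach at most three quarters of the middle vertices. Likewise, at most $4|X|/100$ outputs are reached from at most three quarters of them. So, for some $x$, more than half of the middle vertices lie on paths from input $x$ to output $x$. These two vertices have a common host in $P$. That host is satisfied, a contradiction. ∎

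**Lemma 3.3.** *Protocol $\mathcal F$ solves gossip, and at most four teams attend any session.*

*Proof.* First consider Enroll$(W,\ell)$. The number of positive answers recorded by a performer is at most $|P\cap W|$. It is at least the number of stragglers of $W$ that are live after step 1. So a plain roster is adopted only when permitted, and at most $\theta\ell$ stragglers take part in the renaming. (If $\theta\ell<1$, the renaming is empty.)

If a performer survives step 2, every live straggler of $W$ was ordered to rename. Step 3 therefore produces valid compact rosters. If any performer survives step 4, every live straggler of $W$ receives a roster.

The window offered in step (ii) contains the window of the current session. Hence an attendee that survives a session of level $j<J$ obtains a ticket of level $j+1$. All offered tickets are for later dates, so every straggler that survives the tier attends and survives a session of level $J$. It then has a roster for its parent.

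Tickets for a session of positive level $j$ come from at most one session of level $j+1$ and two sessions of level $j-1$. Rosters for a parent come from at most three sessions of level $J$. So there are at most three compact teams and one plain team.

Finally, suppose some straggler survives Phase 3. Its team has then called every process in the second scan. Each caller completed the first scan, and so knew the rumors of all survivors. If no straggler survives, all survivors are satisfied, and Lemma 3.2 applies. ∎

The sessions of a merge have total weight $\Theta(D\log D)$. The next lemma shows that the attended ones have weight only $O(D)$, and gives a local form of this bound.

**Lemma 3.4.** *For any interval of length $y\ge1$, the attended sessions of a merge whose windows lie in that interval have total weight $O(y)$.*

*Proof.* Let the interval have endpoints $a$ and $a+y$. We bound the weight $w$ of the larger family $\Phi$ of attended sessions $(j,\tau)$ with $a\le\tau\le a+y$ and $2^j\le y$.

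Call a session of level less than $J$ *productive* if some attendee is live when step (ii) begins. Its *shadow* is the dyadic interval $[\tau,\tau+2^{j-1})$. We claim that productive sessions whose levels have the same parity have disjoint shadows.

This is clear for equal levels. Suppose that the shadows of $(j,\tau)$ and $(i,\sigma)$ meet, where $i\le j-2$. Dyadic intervals that meet are nested, so $\tau\le\sigma<\tau+2^{j-1}$. Thus $(i,\sigma)$ is held after $(j,\tau)$, and its window lies in $[\tau-2^j,\tau+2^{j-1})$. This is the window that $(j,\tau)$ offered in step (i), and that offer was completed. From then on, every live straggler in it holds a ticket of level at least $j-1>i$. So nobody attends $(i,\sigma)$, which proves the claim.

The shadows of the productive sessions in $\Phi$ lie in $[a,a+3y/2)$. Each session weighs twice the length of its shadow, and there are two parities. These sessions therefore weigh at most $6y$.

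The sessions in $\Phi$ with $j=0$, with $2^{j+1}>y$, or with $\tau<a+2^{j+1}$ weigh $O(y)$ in all. Every other session in $\Phi$ was offered by a session in $\Phi$. Step (i) offers one session of half the weight. Step (ii) offers one session of twice the weight, and only productive sessions reach it. Hence
$$w\le O(y)+w/2+12y,$$
and $w=O(y)$. ∎

**Lemma 3.5.** *There are constants $A,C_2\ge1$, depending only on $\alpha$, such that the following holds for all $0<\delta<1$ and $L\ge12$. If $(c,T)$-gossip is available up to size $C_2N$, then $(c',T')$-gossip is available up to size $N$, where*
$$c'\le A\big(\delta^{-3}+L+cL^2\delta^{1/3}\big),\qquad T'\le A\big(N^\alpha+\delta^{-1}+L^2TN^{5/L}\log^42N\big).$$

*Proof.* We bound the cost of Protocol $\mathcal F$. All its ranges of names have size $O(N)$, so Corollary 2.8 applies to every scan if $C_2$ is large enough.

Phase 1 sends $O(d^2)$ messages per edge and $O(d^3)$ per middle vertex, which is $O(N/\delta^3)$ in all. It lasts $O(N^\alpha+1/\delta)$ rounds.

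Consider a merge whose parent contains $p$ stragglers. Call a session *crowded* if $W(j,\tau)$ contains more than $\theta2^jB$ stragglers. A plain team can attend only a crowded session. By Corollary 2.8 and Lemma 3.3, an attended session costs $O(2^jB(1+cL\sqrt\theta))$ messages, plus $O(2^jBcL)$ if it is crowded.

By Lemma 3.4, all attended sessions together weigh $O(D)$. To bound the crowded ones, take a minimal family of crowded windows whose union is that of all crowded windows. It covers each point at most twice, so the union has length at most $6p/(\theta B)$. Applying Lemma 3.4 to each maximal interval of the union shows that the attended crowded sessions weigh $O(p/(\theta B))$.

Now sum over the parents, using $|P|<\delta N$ and $\sqrt\theta=\delta/\theta=\delta^{1/3}$. One tier costs
$$O\big(N+cL\sqrt\theta\,N+cL|P|/\theta\big)=O\big(N+cL\delta^{1/3}N\big)$$
messages. Phase 3 obeys the same bound, because $|P|<\theta N$ makes all its teams compact. There are at most $L$ tiers, which gives the bound on $c'$.

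Each tier has $O(N^{1/L})$ sessions, each consisting of a bounded number of scans and renamings. Corollary 2.8 gives the bound on $T'$. Protocols for smaller systems are padded to the same length. ∎

### 3.3. Iterating the Construction

**Theorem 3.6.** *For every fixed $\varepsilon>0$, there is a deterministic gossip protocol for $t$ processes that tolerates any number of crashes, sends $O(t)$ messages, and takes $O(t^\varepsilon)$ rounds.*

*Proof.* Let $\alpha=\min\{\varepsilon/20,1/12\}$ and $K=\lceil2\sqrt{\log t}\,\rceil$. We may assume that $t$ is large enough that $C_2^Kt\le t^2$. For $i=K,K-1,\dots,0$, we construct $(c_i,T_i)$-gossip up to size $C_2^it$.

An all-to-all exchange gives $c_K=t^2$ and $T_K=1$. For $i<K$, apply Lemma 3.5 with
$$L_i=\lceil(i+1)^2/\alpha\rceil,\qquad\delta_i=(AL_i^22^{i+1})^{-3}.$$
For a constant $a$ that depends only on $\alpha$, this gives $c_i\le2^{a(i+1)}+2^{-(i+1)}c_{i+1}$. Therefore
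$$c_0\le\sum_{i\ge0}2^{a(i+1)-i(i+1)/2}+2^{-K(K+1)/2}t^2=O(1).$$

Uniformly in $i<K$, we have $1/\delta_i=t^{o(1)}$ and $L_i=O(\log t)$. So
$$T_i\le t^{2\alpha+o(1)}+(\log t)^{O(1)}\,t^{10/L_i}\,T_{i+1}.$$
Since $\sum_i10/L_i<17\alpha$ and $(\log t)^{O(K)}=t^{o(1)}$, we obtain $T_0\le t^{19\alpha+o(1)}=O(t^\varepsilon)$. ∎

**Corollary 3.7.** *For every fixed $0<\varepsilon\le1$, Protocol $\mathcal E$ on $t$ processes can be implemented so that, with $f<t$ crashes, it performs $O(n+t)$ work, sends $O(t)$ messages, and takes $O(n/(t-f)+t^\varepsilon)$ rounds.*

*Proof.* In Theorem 2.7, take $L=\lceil12/\varepsilon\rceil$ and use Theorem 3.6 with exponent $\varepsilon/3$. ∎

## 4. Improving the Time When Failures Are Few

It remains to replace $t^\varepsilon$ by $\min\{f+1,t^\varepsilon\}$. We may assume that $\varepsilon\le1/4$. We may also assume that $t$ is large, since for bounded $t$ every process can perform every unit. Let $q=\lceil t^\varepsilon\rceil$. If $n>qt$, Corollary 3.7 already gives the desired bound, and Protocol $\mathcal G$ is just Protocol $\mathcal E$. Otherwise it begins with the following preamble.

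### 4.1. Description of the Algorithm

Divide the units into $t$ *bundles* of size at most $\lceil n/t\rceil\le q$, one for each process. Divide the processes into $q$ groups, each of size between $q$ and $\lceil t/q\rceil$, and each with a *leader*. Every process starts by performing its own bundle.

The leaders then pursue an ordered list of *goals*, in four classes:

1. for each group, that it has been polled;
2. for each bundle, that it has been performed;
3. for each group, that it has been told "done";
4. for each group, that it has been told "stop".

An answer to a poll certifies the bundle of the process that answers. A process told "done" regards classes 1 and 2 as complete. A non-leader told "stop" halts.

There are $q$ iterations, each of constant length. Iteration $r$ has four steps.

- (a) Each leader considers the first class that it does not know to be complete. If this is class 1, 3, or 4, it achieves its own group's goal in that class, unless it knows that goal to be achieved.
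- (b) Every leader sends all it knows to every other leader.
- (c) The leader of group $r$ pursues the first goal that it does not know to be achieved. If the goal is a bundle, it hands the units to distinct members of its group, and regards the bundle as performed if all of them acknowledge.
- (d) The leaders repeat the exchange of step (b). A leader that knew all goals to be achieved before this exchange then halts.

Processes still live after the last iteration run Protocol $\mathcal E$. Those that have been told "done" start it with no unit missing. Such extra initial knowledge does not affect the proof of Theorem 2.7.

### 4.2. Analysis and Proof of Correctness

**Theorem 4.1.** *Fix $\varepsilon>0$. In every execution of Protocol $\mathcal G$ with $f<t$ crashes, all $n$ units are performed, and, with constants depending only on $\varepsilon$,*

- *(a) $O(n+t)$ units of work are performed in total;*
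- *(b) $O(t)$ messages are sent;*
- *(c) all processes retire within $O\big(n/(t-f)+\min\{f+1,t^\varepsilon\}\big)$ rounds.*

*Proof.* We may assume $n\le qt$. The message "done" is sent only after all units have been performed. The message "stop" is sent only after every live process has been told "done". So no process halts before the work is finished, and halting never interferes with a poll or with a bundle.

The preamble performs at most $n+q^2$ work. It carries out at most $4q$ operations on groups, each costing $O(t/q)$ messages, and the leaders exchange $O(q^3)=O(t)$ messages. Together with Corollary 3.7, this proves (a) and (b).

For (c), call iteration $r$ *clean* if no process crashes during it and no member of group $r$ has crashed earlier. At most $2f$ iterations are not clean.

Consider a clean iteration before which no leader has halted, and in which leader $r$ still has a goal to pursue in step (c). No live leader knew this goal to be achieved before step (b), and all of them know it after step (d). So different such iterations achieve different goals. Each of these goals is of one of three kinds.

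- It is the bundle of a process that failed to answer a poll, and has therefore crashed. There are at most $f$ such goals.
- It belongs to a group whose leader has crashed. There are at most $3f$ such goals.
- It belongs to a live leader that, in step (a), did not know the earlier classes to be complete. All live leaders know this after step (d), so this case occurs at most once for each of classes 1, 3, and 4.

There are thus at most $4f+3$ such iterations. After any other clean iteration, all live leaders know that all goals are achieved. The non-leaders have then retired, and the leaders retire by the end of the next iteration. Hence, if $6f+5\le q$, all processes retire within $O(n/t+f+1)$ rounds, as required.

Otherwise $t^\varepsilon=O(f+1)$, and it suffices to prove the bound $O(n/(t-f)+t^\varepsilon)$. The preamble is within this bound. If nobody halts in the preamble, all $t-f$ nonfaulty processes take part in Protocol $\mathcal E$, and Corollary 3.7 applies. If somebody does halt, every participant in Protocol $\mathcal E$ has been told "done". They all retire by the end of stage 0, which lasts $O(n/t+t^\varepsilon)$ rounds. ∎

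## 5. Conclusions

With long messages, optimal work and linear message complexity are compatible with a running time within a constant factor and an additive $O(t^\varepsilon)$ of optimal, under any number of crashes. For $n\ge t^{1+\varepsilon}$, there is no asymptotic tradeoff among the three measures of [9].

Some additive term is unavoidable. For $n=t$ and a constant fraction of crashes, $\Omega(\log t/\log\log t)$ rounds are needed regardless of communication [14, 11]. We do not know whether $t^\varepsilon$ can be reduced to $t^{o(1)}$ while keeping $O(t)$ messages. It would also be useful to obtain our bounds with short messages, explicit combinatorial objects, and smaller constants.
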